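# How much truncation does Riemannian gradient descent need to solve phaseless equations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated Riemannian gradient descent of Cai and Wei applies three truncation rules to $m$ Gaussian phaseless equations in $n$ unknowns. For every subset of these rules, we determine the order of $m$ at which the iteration contracts at a dimension-free rate throughout a neighbourhood of the solution. The thresholds are $n$, $n\sqrt{\log n}$, $n^{3/2}$ and $n^2$. With $O(n)$ equations, any two rules handle all signals simultaneously and no single rule does, whatever the stepsize. If the equations are truncated only once, the steepest descent stepsize still gives recovery from $O(n)$ equations, in $O(\sqrt n+\log(1/\delta))$ iterations. Finally, no fixed linear processing of the equations can replace truncation: the best restricted condition number on a ball of radius $\varepsilon$ has order $1+\varepsilon^2n^3/m^2$.

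## 1 Introduction

We consider the recovery of $x\in\mathbb R^n$ from
$$|Ax|^2=y,$$
where the rows $a_k^\top$ of $A\in\mathbb R^{m\times n}$ are independent standard Gaussian vectors. With $X=xx^\top$ and $\mathcal A(W)=(a_k^\top Wa_k)_{k\le m}$, the system becomes $\mathcal A(X)=y$. The operator $\mathcal A$ is far from a restricted isometry, because it is very large on the matrices $a_ka_k^\top$ [5, 7].

First order methods for this least squares problem pay for that defect. Wirtinger Flow converges from every point near $x$ when $m\gtrsim n\log n$, and its guarantee for accuracy $\delta$ is $O(n\log(1/\delta))$ iterations [6]. From the spectral initialization the count improves to $O(\log n\log(1/\delta))$ [11]. Chen and Candès [8] obtained a dimension-free rate with $m\gtrsim n$ by discarding some equations in each iteration. Methods that take the square root of $y$ [14, 15] also reach $m\gtrsim n$, but they no longer use the linear system $\mathcal A(X)=y$.

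Cai and Wei [4] proposed Riemannian gradient descent (RGrad) on the manifold of rank-1 positive semidefinite matrices. They proved a dimension-free rate with $m\gtrsim n$ for a variant, TRGrad, with three truncation rules. The analysis of RGrad itself was left open. Smoothed forms of two of the rules appear in [10], and the weighted Riemannian method of [3] also truncates. These works show that truncation is sufficient. To our knowledge, it has not been asked which of the rules are needed, or whether something independent of the iterate could take their place.

**Main contributions.** We answer these questions for the real Gaussian model.

1. For all eight subsets of the three rules we find the sample complexity of uniform contraction, both for a fixed signal and for all signals at once (Theorem 2.1).
2. We prove recovery without iterate-dependent truncation, using the steepest descent stepsize of [4], and find the sharp one-step rate (Theorem 2.2). This includes the untruncated RGrad.
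3. We find the best conditioning attainable by an arbitrary linear preconditioner, even one that knows $x$ (Theorem 2.3).

**Outline and notation.** Section 2 states the results. Section 3 proves them from four probabilistic lemmas, which are established in Section 4. Section 5 lists open problems.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A_P$, $v_P$ for restrictions to an index set $P$. The letters $c,C$ denote positive constants independent of $m$ and $n$. We assume that $m\ge n$ and that $n$ is large in terms of the fixed parameters. "With high probability" means with probability $1-O(1/n)$.

## 2 Truncated algorithms and main results

### 2.1 Subsets of the truncation rules

Let $Z=zz^\top$ be the current estimate. The rules of [4] accept the $k$-th equation when
$$
\begin{aligned}
(\mathsf x)\quad&\sqrt{y_k}\le\tau_x\sqrt{\|y\|_1/m},\\
(\mathsf z)\quad&|a_k^\top z|\le\tau_z\|z\|,\\
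(\mathsf h)\quad&\big|y_k-(a_k^\top z)^2\big|\le\frac{\tau_h}{m}\|y-\mathcal A(Z)\|_1\frac{|a_k^\top z|+\sqrt{y_k}}{\|z\|}.
\end{aligned}
$$
For $R\subseteq\{\mathsf x,\mathsf z,\mathsf h\}$, let $\chi_k=1$ if all rules in $R$ accept equation $k$, and $\chi_k=0$ otherwise. One iteration with stepsize $\alpha$ is
$$
G=\frac1m\sum_k\chi_k\big(y_k-(a_k^\top z)^2\big)a_ka_k^\top,\qquad Z_+=\mathcal T_1\big(Z+\alpha\mathcal P_T(G)\big).
$$
Here $\mathcal P_T$ is the orthogonal projection onto $T=T_z=\{zv^\top+vz^\top:v\in\mathbb R^n\}$, and $\mathcal T_1$ returns the nearest positive semidefinite matrix of rank at most one. The empty set gives RGrad and the full set gives TRGrad. Put
$$e=\|Z-X\|_F/\|X\|_F,\qquad e_+=\|Z_+-X\|_F/\|X\|_F .$$

Define $m_*$ by the following table. In the *fixed* setting, $x\neq0$ is chosen before $A$. In the *uniform* setting, one draw of $A$ must serve every $x\ne0$.

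| Rules $R$ | fixed | uniform |
|---|---|---|
| none, or $\mathsf x$ alone | $n^2$ | $n^2$ |
| $\mathsf z$ alone | $n\sqrt{\log n}$ | $n^{3/2}$ |
| $\mathsf h$ alone | $n$ | $n^{3/2}$ |
| any two, or all three | $n$ | $n$ |

**Theorem 2.1 (Main result).** *Fix $R$ and one of the two settings.*

*(a) There are absolute constants $\tau_0,\varepsilon_0>0$ with the following property. Let $\tau_x,\tau_z,\tau_h\ge\tau_0$ and $m\ge Cm_*$, where $C$ depends on the truncation parameters. With high probability, the stepsize $\alpha=2/5$ gives $e_+\le e/4$ for every $Z$ with $e\le\varepsilon_0$.*

*(b) Let $\tau_x,\tau_z,\tau_h\ge2$, $\varepsilon>0$ and $0<\nu<1$. There is $c>0$ such that the following holds with high probability when $n\le m\le cm_*$. For the given signal (fixed setting), or for some signal (uniform setting), there is $Z$ with $0<e\le\varepsilon$ such that $e_+\ge\nu e$ for every $\alpha\in\mathbb R$.*

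We make three comments.

- The entries equal to $n$ are also optimal. If $m<n$, then $x+\ker A$ consists of solutions.
- Part (b) covers every stepsize rule. Its proof covers every update whose range lies in $\operatorname{span}\{z,Gz\}$, including Wirtinger Flow with the same truncation.
- Part (b) concerns one-step contraction throughout a neighbourhood, which is the property proved in [4, Theorems 2.1 and 2.2]. It does not say that a typical trajectory fails to converge.

### 2.2 Recovery without iterate-dependent truncation

Rule $\mathsf x$ does not involve $z$, so it only removes some equations before the first iteration. By Theorem 2.1, this does not give a dimension-free rate unless $m\gtrsim n^2$. It does give recovery, if we use the steepest descent stepsize of [4],
$$
\alpha=\frac{\|\mathcal P_T(G)\|_F^2}{\frac1m\sum_k\chi_k\big(a_k^\top\mathcal P_T(G)a_k\big)^2}.\tag{2.1}
$$

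**Theorem 2.2 (Steepest descent stepsize).**

*(a) Suppose either that $R=\{\mathsf x\}$, $\tau_x\ge\tau_0$ and $m\ge Cn$ in the uniform setting, or that $R=\emptyset$ and $m\ge Cn\log n$ in the fixed setting. Here $C$ may depend on $\tau_x$. With high probability, the stepsize (2.1) gives*
$$
e_+^2\le\Big(1-\frac{c}{1+ne/\sqrt m}\Big)e^2
$$
*for every $Z$ with $0<e\le\varepsilon_0$. Hence accuracy $\delta$ is reached from every such $Z$ in $O(n/\sqrt m+\log(1/\delta))$ iterations.*

*(b) Let $R\subseteq\{\mathsf x\}$ and $\tau_x\ge 2$, and fix $x$ and $e\in(0,1/4]$. With high probability there is $Z$ with relative error $e$ such that, for every $\alpha\in\mathbb R$,*
$$
e_+^2\ge\Big(1-\frac{C}{1+ne/\sqrt m}\Big)e^2 .
$$

Thus (2.1) achieves the best worst-case one-step progress of any stepsize rule, up to a constant. The iteration count replaces the $O(n\log(1/\delta))$ that [6] gives for Wirtinger Flow from an arbitrary nearby point by $O(\sqrt n+\log(1/\delta))$. The faster bound of [11] is for a particular initialization. Exact line search for phase retrieval is studied experimentally in [16].

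### 2.3 Linear preconditioners

Truncation multiplies the equations by a diagonal matrix that changes with $z$. One could instead multiply them once by an arbitrary matrix $B$ with $m$ columns, and solve $B\mathcal A(X)=By$. Such mixing has been used to improve restricted isometry constants in matrix sensing [9].

We measure $B$ by the restricted well conditioned property of [4]. Given a unit vector $z_0$ and a radius $\varepsilon$, let $\vartheta_{\rm lb},\vartheta_{\rm up}$ be the best constants such that
$$
\vartheta_{\rm lb}\|W\|_F^2\le\|B\mathcal A(W)\|^2\le\vartheta_{\rm up}\|W\|_F^2\qquad\text{for all }W\in T_z,\ \|z-z_0\|\le\varepsilon .
$$
Put $\kappa(B)=\vartheta_{\rm up}/\vartheta_{\rm lb}$, with $\kappa(B)=\infty$ if $\vartheta_{\rm lb}=0$.

**Theorem 2.3 (Optimal preconditioning).** *Let $m\ge Cn$. With high probability, for all unit $z_0$ and all $0<\varepsilon\le\varepsilon_0$,*
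$$
\inf_B\kappa(B)\asymp1+\frac{\varepsilon^2n^3}{m^2},\qquad \inf_{B\ \mathrm{diagonal}}\kappa(B)\asymp1+\frac{\varepsilon^2n^2}{m}.
$$
*Let $D$ be the diagonal matrix with entries $\mathbf 1\{|a_k^\top z_0|\le L\}$, for a suitable absolute constant $L$. The two orders are attained, respectively, by $D$-based choices*
$$
B_0=\frac1m\begin{bmatrix}A^\top D\operatorname{diag}(Az_0)\\ \sqrt n\,D\end{bmatrix}\qquad\text{and}\qquad B=D .
$$

The infima allow $B$ to depend on $A$ and on the signal. When $m\asymp n$, no choice stays well conditioned beyond distance of order $n^{-1/2}$ from $z_0$. A constant radius requires $m\gtrsim n^{3/2}$, and this many equations are enough for the algorithm.

**Corollary 2.4.** *If $m\ge Cn^{3/2}$, the following holds with high probability for all unit $z_0$ and all $x$ with $\|x-z_0\|\le c$. RGrad for $B_0\mathcal A(X)=B_0y$, started at $z_0z_0^\top$ with the steepest descent stepsize, converges at a dimension-free linear rate.*

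## 3 Proofs of main theorems

By homogeneity we take $\|x\|=1$, and we choose the sign of $z$ so that $z^\top x\ge0$. Write
$$
h=z-x,\quad E=Z-X,\quad u=z/\|z\|,\quad x_\perp=(I-uu^\top)x=-(I-uu^\top)h,
$$
$$
\xi_k=a_k^\top x,\quad t_k=a_k^\top h,\quad s_k=a_k^\top z,\quad \psi_k=s_k(s_k^2-\xi_k^2)=2\xi_k^2t_k+3\xi_kt_k^2+t_k^3 .
$$
Then $g:=-Gz=\frac1m\sum_k\chi_k\psi_ka_k$. With $\mu=\frac1m\sum_k|s_k^2-\xi_k^2|$, rule $\mathsf h$ reads
$$\big||s_k|-|\xi_k|\big|\le\tau_h\mu/\|z\|.$$

Since $2E=h(z+x)^\top+(z+x)h^\top$ and $\|z+x\|\ge1$, we have
$$
\|h\|/\sqrt2\le e\le\|h\|\|z+x\|,\qquad \mathcal P_TE=E+x_\perp x_\perp^\top,\qquad\|x_\perp\|\le\|h\|.\tag{3.1}
$$
Also $\|\mathcal P_TW\|_F\le\sqrt2\|Wu\|$ for symmetric $W$. A matrix $W\in T$ has at most one positive eigenvalue, so $\mathcal T_1(W)$ is its projection onto the convex cone of positive semidefinite matrices. Therefore
$$
\|\mathcal T_1(W)-X\|_F\le\|W-X\|_F\qquad(W\in T).\tag{3.2}
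$$

The first lemma separates the few large entries of $Aw$ from the rest. This is a standard device for empirical covariance matrices; see [1].

**Lemma 3.1.** *With high probability $\|A\|\le C\sqrt m$, and every $w\in\mathbb R^n$ has a set $P(w)$ of at most $n$ indices such that*
$$
\|A_{P(w)}\|\le C\sqrt n,\qquad\frac1m\sum_{k\notin P(w)}|a_k^\top w|^8\le C\|w\|^8 .
$$

For $L\geq 2$, let $[\,\cdot\,]$ denote clipping to $[-L,L]$. For unit $x,w$, put $J(x,w)=\{k:|a_k^\top x|\le L,\ |a_k^\top w|\le L\}$.

**Lemma 3.2.** *Let $L$ be large and $m\ge C_Ln$. With high probability, the singular values of $A/\sqrt m$ lie in $[1/2,2]$, and for all unit $x,w$,*
$$
\Big\|\frac1m\sum_k[a_k^\top x]^2[a_k^\top w]a_k-w-2(x^\top w)x\Big\|\le\frac CL,\tag{3.3}
$$
$$
\frac1m\sum_{k\in J(x,w)}(a_k^\top x)^2(a_k^\top w)^2\ge\frac12 .\tag{3.4}
$$
*The constant in (3.3) does not depend on $L$.*

For $m\le n^2$, let $\Omega$ be the event that $\|A\|\le C\sqrt m$ and $n/2\le\|a_k\|^2\le2n$ for all $k$. It has high probability. The next lemma shows how one accepted equation can block progress.

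**Lemma 3.3.** *Let $m\le n^2$ and fix $j$. Let $x$ and $h$ depend only on $a_j$, with $\|x\|=1$, $h^\top z=0$ and $0<r:=\|h\|\le1/4$. Outside an event of probability $O(m^{-2})$, the following holds on $\Omega$. First, $\mu\ge r$. Second, if $\chi_j=1$ and $|s_j|\le0.8\|a_j\|$, then for every $\alpha$,*
$$
e_+^2\ge(1-C\theta^2)e^2,\qquad\text{where}\quad\theta=\frac{|t_j|}{r\sqrt n}+\frac{mr}{|\psi_j|\sqrt n},\quad e^2=2r^2-r^4 .
$$

**Lemma 3.4.** *If $m\le cn^2$, then with high probability $K=((a_j^\top a_k)^2)_{j,k}$ satisfies $K\succeq(n^2/8)I$.*

### 3.1 Proof of Theorem 2.1(a)

Let $L$ be a large absolute constant, fixed in Step 4. Take $\tau_0=4L^3$, and take $\varepsilon_0$ so small that $\|h\|\le L^{-5}$. We work on the events of Lemmas 3.1 and 3.2. Assume $h\neq0$, and put $w=h/\|h\|$, $J=J(x,w)$ and $P=P(x)\cup P(w)$.

*Step 1: every $k\in J$ is accepted.* On $J$ we have $|\xi_kt_k|\le L^2\|h\|$. So (3.4) gives $\frac1m\sum_J|\xi_kt_k|\ge\|h\|/(2L^2)$. Since $s_k^2-\xi_k^2=t_k(2\xi_k+t_k)$,
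$$
\frac{\|h\|}{2L^2}\le\frac{\|h\|}{L^2}-4\|h\|^2\le\mu\le\frac1m\|Ah\|\,\|A(z+x)\|\le12\|h\|.\tag{3.5}
$$
For $k\in J$ we have $|\xi_k|\le L$, $|s_k|\le2L$ and $||s_k|-|\xi_k||\le L\|h\|$. Moreover $\|y\|_1/m\ge1/4$ and $1/2\le\|z\|\le2$. Hence all three rules accept $k$.

*Step 2: comparison with the clipped sum.* Put $\bar\psi_k=2\|h\|[\xi_k]^2[a_k^\top w]$ and $M_k=1+|\xi_k|+|a_k^\top w|$. For $k\in J$, Step 1 gives $|\chi_k\psi_k-\bar\psi_k|\le4\|h\|^2M_k^3$. For $k\notin J$ we have $M_k>L$, so
$$|\chi_k\psi_k-\bar\psi_k|\le8\|h\|M_k^3\le8\|h\|M_k^4/L.$$
By Lemma 3.1, the indices outside $P$ contribute at most $C\|h\|/L$ to the norm of $\frac1m\sum_k(\chi_k\psi_k-\bar\psi_k)a_k$.

On $P$ we use $\|A_P\|\le C\sqrt n$. The terms $\bar\psi_k$ there contribute at most $CL^3\|h\|n/m$, which is at most $\|h\|/L$ if $m/n$ is large. Together with (3.3), this yields
$$
\Delta:=\big\|g-2h-4(x^\top h)x\big\|\le\frac CL\|h\|+\frac{C\sqrt n}{m}\|(\chi\psi)_P\|.\tag{3.6}
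$$

*Step 3: the effect of the rules on $P$.* Constants in this step may depend on the truncation parameters. We have $|P|\le2n$, $\|\xi_P\|+\|s_P\|\le C\sqrt n$ and $\|t_P\|\le C\sqrt n\|h\|$.

- For any $R$, we have $|\psi_k|\le Cn|t_k|$ on $P$. So the last term of (3.6) is at most $C\|h\|n^2/m$.
- If $\mathsf z\in R$, then $|\chi_k\psi_k|\le C(1+\chi_k|\xi_k|)|t_k|$. The last term is at most $C\|h\|(n/m)(1+\max_P\chi_k|\xi_k|)$. The maximum is $O(1)$ if $\mathsf x\in R$, and it is always $O(\sqrt n)$. For fixed $x$ it is at most $2\sqrt{\log m}$ with high probability.
- If $\mathsf h\in R$, then (3.5) shows that accepted equations satisfy $||s_k|-|\xi_k||\le C\|h\|$. Hence $|\chi_k\psi_k|\le C\|h\|(1+\chi_k\min\{\xi_k^2,s_k^2\})$. If a second rule is present, the last term is at most $C\|h\|n/m$. Otherwise it is at most $C\|h\|(n+\sqrt n\|\xi_P\|_4^2)/m$. We always have $\|\xi_P\|_4^2\le\|\xi_P\|^2\le Cn$. For fixed $x$, Chebyshev's inequality gives $\|\xi\|_4^2\le2\sqrt m$ with high probability.

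In every entry of the table, $m\ge Cm_*$ with $C$ large makes the last term of (3.6) at most $\|h\|/L$. So $\Delta\le C\|h\|/L$ with an absolute constant.

*Step 4: contraction.* Let $\bar G=-2E-\operatorname{tr}(E)I$. Expanding gives $\bar Gz=-2h-4(x^\top h)x+O(\|h\|^2)$. Hence
$$\|\mathcal P_T(G-\bar G)\|_F\le C(\Delta+\|h\|^2).$$
Now $\mathcal P_TI=uu^\top$ and $\operatorname{tr}E=u^\top Eu-\|x_\perp\|^2$. By (3.1),
$$
E+\tfrac25\mathcal P_T\bar G=\tfrac15\big(\mathcal P_TE-2(u^\top Eu)uu^\top\big)+O(\|h\|^2).
$$
The matrix in parentheses is a reflection of $\mathcal P_TE$, so its Frobenius norm is at most $e$. By (3.2), $e_+\le(1/5+C/L)e$. We fix $L$ so that this is at most $e/4$. ∎

From now on $L$ is this constant, and $\varepsilon_0$ is decreased when necessary.

### 3.2 Proofs of Theorems 2.1(b) and 2.2(b)

We apply Lemma 3.3. When $j$ depends on the data, we make the construction for every index with $\xi_j$ in the stated range and take a union bound, at a cost of $O(1/m)$.

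Write $a_j=\xi x+\rho v$ with $v\perp x$, $\|v\|=1$ and $\rho\geq0$. The conditions $\|h\|=r$ and $h^\top z=0$ say that $h=-r^2x+r\sqrt{1-r^2}\,v'$ for a unit vector $v'\perp x$. So we can prescribe $t_j=t$ whenever
$$
|t+r^2\xi|\le0.9\,r\rho .\tag{3.7}
$$
In all cases below, $\rho\ge\sqrt n/2$ on $\Omega$.

*No rule, or $\mathsf x$ alone.* Choose $r\in[e/\sqrt2,e]$ with $2r^2-r^4=e^2$, and put $Q=nr/\sqrt m$. Theorem 2.2(b) is trivial when $Q$ is bounded, so assume that $Q$ is large. In particular $m\le n^2$.

Let $j$ minimize $y_j$. Then $\chi_j=1$, and $|\xi|\le1$ with high probability. Take $t=(mr^2)^{1/4}$, so that
$$t^2=Qm/n\ge Q,\qquad t=Q^{-1/2}r\sqrt n.$$
Then (3.7) holds, $|s_j|\le0.8\|a_j\|$ and $\psi_j\ge t^3/4$. Hence $\theta\le5Q^{-1/2}$, which proves Theorem 2.2(b). Taking $e=\min\{\varepsilon,1/4\}$ gives the first row of the table.

*Rule $\mathsf z$ alone.* Replacing $a_j$ by $-a_j$ if necessary, assume $\xi>0$. Suppose that $2\le\xi\le\sqrt n/2$ and that $m/(n\xi)$ is small. Take
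$$t=1-\xi,\qquad r=(\xi^3/m)^{1/2}.$$
Then $s_j=1$, so $\chi_j=1$, and $|\psi_j|=\xi^2-1\ge\xi^2/2$. Provided $r\le1/4$, condition (3.7) holds because $|t+r^2\xi|\le\xi=r\sqrt n\sqrt{m/(n\xi)}$. We obtain
$$\theta\le3\sqrt{m/(n\xi)}.$$

In the fixed setting, let $j$ maximize $y_j$. With high probability $\sqrt{\log m}\le\xi\le2\sqrt{\log m}$. Then $r\le\min\{\varepsilon/2,1/4\}$ for large $n$, and $m\le cn\sqrt{\log n}$ gives $\theta\le3\sqrt c$.

In the uniform setting, take $j=1$ and $r=\min\{\varepsilon/2,1/4\}$. Choose $x$ with $\xi=(mr^2)^{1/3}$. If $m\le cn^{3/2}$ with $c$ small, then $2\le\xi\le\sqrt n/2$ and $m/(n\xi)\le(c/r)^{2/3}$. So $\theta$ is as small as required.

*Rule $\mathsf h$ alone, uniform setting.* Take $j=1$ and choose $x$ with $\xi=\rho=\|a_1\|/\sqrt2$. Put $t=r=\min\{\varepsilon/2,1/4\}$. For large $n$, (3.7) holds and $s_1\le0.8\|a_1\|$. The equation is accepted because $\mu\ge r$ and $\|z\|\le1$. Since $\psi_1\ge2\xi^2r\ge nr/2$,
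$$\theta\le n^{-1/2}+2m/n^{3/2}.$$

In each case a sufficiently small $c$ gives $1-C\theta^2\ge\nu^2$. ∎

### 3.3 Proof of Theorem 2.2(a)

We first bound one steepest descent step for an arbitrary linear operator $\Phi$. The argument is the usual one for Polyak's stepsize [12].

Put $b=\Phi(E)$ and $N=\mathcal P_T\Phi^*b$. If $N\ne0$, the steepest descent stepsize is
$$\alpha=\|N\|_F^2/\|\Phi N\|^2\ge\|\Phi\mathcal P_T\|^{-2}.$$
From $\|N\|_F^2=\langle b,\Phi N\rangle\le\|b\|\|\Phi N\|$ we get $\alpha\|N\|_F^2\le\|b\|^2$. By (3.1), $\langle N,E\rangle=\|b\|^2+\langle b,\Phi(x_\perp x_\perp^\top)\rangle$. Thus (3.2) gives
$$
\|Z_+-X\|_F^2\le\|E-\alpha N\|_F^2\le\|E\|_F^2-\alpha S,\qquad S:=\|b\|^2+2\langle b,\Phi(x_\perp x_\perp^\top)\rangle .\tag{3.8}
$$
If $S>0$, then $\langle N,E\rangle>0$, so $N\neq0$ automatically.

Now take $\Phi=m^{-1/2}\operatorname{diag}(\chi)\mathcal A$ and $\Lambda=\max_k\chi_k|\xi_k|$. We have $\Lambda\le2\tau_x$ when $R=\{\mathsf x\}$. When $R=\emptyset$, we have $\Lambda\le2\sqrt{\log m}$ with high probability. In both cases the hypothesis on $m$ makes $\Lambda^2n/m$ as small as we wish. Let $J$ and $P$ be as in Section 3.1.

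*Lower bound on $\|b\|$.* All indices in $J$ are accepted, and $(2\xi_k+t_k)^2\ge2\xi_k^2-t_k^2$. By (3.4),
$$
\|b\|^2\ge\frac1m\sum_J(2\xi_k^2t_k^2-t_k^4)\ge\|h\|^2-L^4\|h\|^4\ge\tfrac12\|h\|^2 .\tag{3.9}
$$

*Lower bound on $S$.* Put $d_k=s_k^2-\xi_k^2$ and $q_k=a_k^\top x_\perp$, so that $S=\frac1m\sum_k\chi_kd_k(d_k+2q_k^2)$. If $d_k\ge0$, then $d_k(d_k+2q_k^2)\ge d_k^2$. If $d_k<0$, then $|s_k|\le|\xi_k|$ and $|t_k|\le2|\xi_k|$. In that case $|q_k|\le|t_k|+2\|h\||\xi_k|$, and
$$
d_k(d_k+2q_k^2)\ge\tfrac12d_k^2-2q_k^4\ge\tfrac12d_k^2-C(t_k^4+\|h\|^4\xi_k^4).
$$
By Lemma 3.1, the error terms outside $P$ contribute at most $C\|h\|^4$. For accepted indices in $P$ with $d_k<0$, we have $t_k^4\le4\Lambda^2t_k^2$ and $\xi_k^4\le\Lambda^2\xi_k^2$. These contribute at most $C\Lambda^2\|h\|^2n/m$. With (3.9), this gives $S\ge\|b\|^2/4$.

*Lower bound on $\alpha$.* Let $\sigma=\max_k\chi_k|s_k|$. For $W=uv^\top+vu^\top$ we have $\|W\|_F^2\ge2\|v\|^2$. Splitting the sum at $P(z)\cup P(v)$ gives
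$$
\|\Phi W\|^2\le\frac Cm\sum_k\chi_ks_k^2(a_k^\top v)^2\le C(1+\sigma^2n/m)\|v\|^2 .
$$
If $\sigma\le2\Lambda$, the right side is $O(\|v\|^2)$. Otherwise the maximizing index has $d_k\ge3\sigma^2/4$, so $\sigma^2\le2\sqrt m\|b\|$. In both cases
$$\|\Phi\mathcal P_T\|^2\le C(1+n\|b\|/\sqrt m).$$

It follows that $\alpha S\ge c\|b\|^2/(1+n\|b\|/\sqrt m)$. This expression increases with $\|b\|$, and $\|b\|\ge ce$ by (3.1) and (3.9). So (3.8) gives the stated rate. While $e\ge\sqrt m/n$, each step reduces $e$ by at least $c\sqrt m/n$. After that, each step reduces it by a constant factor. ∎

### 3.4 Proofs of Theorem 2.3 and Corollary 2.4

*Lower bounds.* Since $\kappa\ge1$, we may assume $m\le cn^2$. We work on $\Omega$ and the event of Lemma 3.4. For a unit vector $v$, the matrix $2\varepsilon vv^\top$ is the difference of $zv^\top+vz^\top$ at $z=z_0+\varepsilon v$ and at $z=z_0$. Hence
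$$
\|B\mathcal A(vv^\top)\|\le3\sqrt{\vartheta_{\rm up}}/\varepsilon .\tag{3.10}
$$
The $k$-th column of $K$ is $\mathcal A(a_ka_k^\top)$. By (3.10), every column of $BK$ has norm at most $6n\sqrt{\vartheta_{\rm up}}/\varepsilon$. Lemma 3.4 then yields
$$
\|B\|_F\le\frac{C\sqrt{m\vartheta_{\rm up}}}{\varepsilon n}.
$$

Let $M\in\mathbb R^{m\times n}$ represent $\mathcal A$ on $T_{z_0}$ in an orthonormal basis. Then
$$\|M\|_F^2=\sum_k\|\mathcal P_{T_{z_0}}(a_ka_k^\top)\|_F^2\le2\sum_k(a_k^\top z_0)^2\|a_k\|^2\le Cmn.$$
The matrix $BM$ has $n$ singular values that are at least $\sqrt{\vartheta_{\rm lb}}$. Bounding its nuclear norm gives
$$
n\sqrt{\vartheta_{\rm lb}}\le\|BM\|_*\le\|B\|_F\|M\|_F\le\frac{Cm\sqrt{\vartheta_{\rm up}}}{\varepsilon\sqrt n}.
$$
Thus $\kappa(B)\ge c\varepsilon^2n^3/m^2$.

If $B$ is diagonal, the $k$-th diagonal entry of $BK$ is $B_{kk}\|a_k\|^4$. So $\|B\|\le C\sqrt{\vartheta_{\rm up}}/(\varepsilon n)$. Then $n\vartheta_{\rm lb}\le\|B\|^2\|M\|_F^2$ gives $\kappa(B)\ge c\varepsilon^2n^2/m$.

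*Upper bounds.* In this part, write $z=z_0+h$ with $\|h\|\le\varepsilon$, and put $\xi=Az_0$ and $t=Ah$. Let $W=zv^\top+vz^\top$ with $\|v\|=1$, so that $\|W\|_F\asymp1$. With $p=Av$ and $\odot$ denoting the entrywise product,
$$\mathcal A(W)=2(\xi+t)\odot p.$$
Let $P=P(h)\cup P(v)$. Lemma 3.1 gives
$$
\|(t\odot p)_{P^c}\|\le C\varepsilon\sqrt m,\qquad\|(t\odot p)_P\|\le C\varepsilon n .\tag{3.11}
$$
Also $\|D(\xi\odot p)\|\le2L\sqrt m$.

For $B=D$, these bounds give $\|D\mathcal A(W)\|\le C(\sqrt m+\varepsilon n)$. Restricting to $J(z_0,v)$ and using (3.4) gives
$$\tfrac12\|D\mathcal A(W)\|\ge\sqrt{m/2}-L\|t\|\ge\sqrt m/2.$$
This proves the upper bound for diagonal matrices.

For $B_0$, put $\beta=\frac{\sqrt n}m\|D(t\odot p)\|$. By (3.11), $\beta\le C\varepsilon(1+n^{3/2}/m)$. The first block of $\frac12B_0\mathcal A(W)$ is
$$
Hv+\frac1mA^\top D(\xi\odot t\odot p),\qquad H=\frac1mA^\top D\operatorname{diag}(\xi)^2A .
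$$
By Lemma 3.2, $\frac12I\preceq H\preceq4L^2I$. We split the second term at $P$, using (3.11) outside $P$ and $\|A_P\|\le C\sqrt n$ on $P$. Its norm is at most $C(\varepsilon+\beta)$. The norm of the second block of $\frac12B_0\mathcal A(W)$ differs from $\beta$ by at most $2L\sqrt{n/m}$.

Choose a small absolute constant $\beta_0$. If $\beta\le\beta_0$, the first block has norm at least $1/4$. If $\beta>\beta_0$, the second block has norm at least $\beta_0/2$, provided $m/n$ is large. Hence
$$c\le\|B_0\mathcal A(W)\|\le C(1+\beta)\le C(1+\varepsilon n^{3/2}/m).\qquad∎$$

*Proof of Corollary 2.4.* Take $\varepsilon=\varepsilon_0$ and $\Phi=B_0\mathcal A$, so that $\kappa:=\kappa(B_0)=O(1)$. Inequality (3.8) does not require $\|x\|=1$.

Suppose that $x$ and $z$ lie within a sufficiently small constant distance of $z_0$. Since $E\in T_{(z+x)/2}$, we have $\|b\|^2\ge\vartheta_{\rm lb}\|E\|_F^2$. By (3.10),
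$$\|\Phi(x_\perp x_\perp^\top)\|\le3\sqrt{\vartheta_{\rm up}}\|z-x\|^2/\varepsilon_0\le\|b\|/4.$$
So $S\ge\|b\|^2/2$, and (3.8) gives $e_+^2\le(1-1/(2\kappa))e^2$. The error decreases, so the assumption persists if $\|x-z_0\|$ is small enough. ∎

## 4 Proofs for Section 3

We use the standard bounds for a $j\times n$ Gaussian matrix [13, Corollary 5.35]. Its norm is at most $\sqrt j+\sqrt n+\lambda$, and its smallest singular value is at least $\sqrt j-\sqrt n-\lambda$ when $j\geq n$. Together these fail with probability at most $2e^{-\lambda^2/2}$.

### 4.1 Proof of Lemma 3.1

Take $\lambda^2=2n+4j\log(\mathrm em/j)$ and a union bound over all index sets $I$ of each size $j\geq1$. With probability at least $1-2\mathrm e^{-n}$,
$$
\|A_I\|^2\le C\big(n+j\log(\mathrm em/j)\big)\qquad\text{whenever }|I|=j .\tag{4.1}
$$
The case $j=m$ bounds $\|A\|$.

The function $j\log(\mathrm em/j)$ increases on $[0,m]$. Let $j_0$ be the largest integer in this range at which it is at most $n$. Then $j_0\le n$. Let $P(w)$ index the $j_0$ largest entries of $|Aw|$. By (4.1), $\|A_{P(w)}\|\le C\sqrt n$.

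For $j>j_0$, apply (4.1) to the $j$ largest entries. The square of the $j$-th largest entry is then at most $C\log(\mathrm em/j)\|w\|^2$. Finally, $\frac1m\sum_j\log^4(\mathrm em/j)\le C$. ∎

### 4.2 Proof of Lemma 3.2

The singular value bounds hold with high probability for $m\ge25n$. Let $F(x,w)=\frac1m\sum_k[a_k^\top x]^2[a_k^\top w]a_k$. Without clipping, its expectation would be $w+2(x^\top w)x$. Clipping changes the expectation by at most $C/L$, by the Gaussian moment bounds.

For fixed unit $x,w,v$, the scalar $v^\top F(x,w)$ is an average of independent sub-Gaussian variables with norm at most $CL^3$. So it deviates from its mean by more than $1/L$ with probability at most $2\mathrm e^{-cm/L^8}$. When $\|A\|\le2\sqrt m$, both $F$ and $\mathbb EF$ are $CL^2$-Lipschitz in $(x,w)$. A union bound over $L^{-3}$-nets for $x,w$ and a $1/2$-net for $v$ proves (3.3) when $m\ge C_Ln$.

Taking the inner product with $w$ in (3.3) gives
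$$
\frac1m\sum_k[a_k^\top x]^2[a_k^\top w](a_k^\top w)\ge1-C/L .
$$
Let $P=P(x)\cup P(w)$. The indices in $P$ contribute at most $CL^3n/m$. An index outside $P\cup J(x,w)$ contributes at most $(1+|a_k^\top x|+|a_k^\top w|)^5/(Lm)$, and by Lemma 3.1 these terms sum to at most $C/L$. The remaining indices lie in $J(x,w)$, where there is no clipping. This proves (3.4). ∎

### 4.3 Proof of Lemma 3.3

Condition on $a_j$. For $k\ne j$, the variables $\psi_k^2/r^2$ are independent and identically distributed with bounded moments of each fixed order. The same holds for $|s_k^2-\xi_k^2|/r$. Since $\|z+x\|^2=4-3r^2$,
$$\mathbb E|s_k^2-\xi_k^2|=\mathbb E|a_k^\top h||a_k^\top(z+x)|\ge\tfrac2\pi r\|z+x\|\ge1.2r.$$
Markov's inequality for fourth central moments shows that, outside an event of probability $O(m^{-2})$,
$$
\mu\ge r\qquad\text{and}\qquad\sum_{k\ne j}\psi_k^2\le Cmr^2 .
$$
On $\Omega$, if $\chi_j=1$, this gives $g=\psi_ja_j/m+g'$ with $\|g'\|\le Cr$, whichever other equations are accepted.

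We may assume that $\theta$ is below a small constant, since otherwise the claim is trivial. We have $|s_j|\le0.8\|a_j\|$ and $\|z\|^2=1-r^2\ge15/16$. So the component of $a_j$ orthogonal to $z$ has norm at least $\sqrt{n/8}$. The corresponding component $g_\perp$ of $g$ therefore satisfies $\|g_\perp\|\ge c|\psi_j|\sqrt n/m$. As $h\perp z$,
$$
\gamma:=\frac{|g_\perp^\top h|}{\|g_\perp\|\,r}\le\frac{|\psi_jt_j|/m+Cr^2}{\|g_\perp\|\,r}\le C\theta .
$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{z,g\}$. Since $x=z-h$, the squared distance from $x$ to this plane is $d^2=r^2(1-\gamma^2)$. For every $\alpha$ we have $Z_+=\Pi Z_+\Pi$. Hence
$$
e_+^2\ge\|X-\Pi X\Pi\|_F^2=2d^2-d^4\ge(1-\gamma^2)(2r^2-r^4).
$$
Finally, $x^\top z=\|z\|^2=1-r^2$ gives $e^2=1-\|z\|^4=2r^2-r^4$. ∎

### 4.4 Proof of Lemma 3.4

Let $\Theta_{jk}=K_{jk}/(\|a_j\|^2\|a_k\|^2)$. By [2, Lemma 2.1], with probability at least $1-1/m-2\mathrm e^{-cm}$,
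$$
\|\Theta-\mathbb E\Theta\|\le C\big(1/n+\sqrt{m/n^2}+m/n^2\big).
$$
Here $\mathbb E\Theta=(1-1/n)I+\mathbf 1\mathbf 1^\top/n$. So $\Theta\succeq I/2$ when $m\le cn^2$ and $n$ is large. On $\Omega$ we have $\|a_k\|^2\ge n/2$, which gives $K\succeq(n^2/8)I$. ∎

## 5 Conclusion and future directions

The three rules of TRGrad are redundant, since any two of them give a dimension-free rate for all signals with $O(n)$ equations. For a fixed signal, rule $\mathsf h$ alone is enough. The iterate-dependent rules are needed for speed and not for recovery. No fixed linear preconditioner provides their conditioning with fewer than order $n^{3/2}$ equations. Several questions remain.

- The one-step rate in Theorem 2.2 is sharp, but we have not shown that a trajectory can stay slow for order $n/\sqrt m$ consecutive steps. The exact worst-case iteration count is open.
- It would be interesting to know how much of the table persists for trajectories started from the spectral initialization.
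- The thresholds for rank-$r$ matrices and for coded diffraction patterns are unknown to us.
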